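# Buying and Selling Demand Response When the Price Sensitivity Is Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator pays customers a posted price for demand reductions and sells the total through a day-ahead forward contract. Khezeli and Bitar showed how to learn both decisions when random shocks *shift* an affine demand curve. We ask what happens when the shocks also *tilt* it, so that each day's slope and intercept are drawn from an unknown joint law. The optimal price then depends on the shape of this law, and each day reveals only one sample from one of its projections. We determine the minimax regret over $T$ days, up to logarithmic factors, in two regimes. For arbitrary day-ahead prices it is $\sqrt T$, with no regularity assumption on the law. For volatile day-ahead prices it is $\min\{L,T^{1/3}\}$, where $L\le\infty$ bounds the density of demand. The latter rate is attained by a myopic policy that never explores deliberately and knows neither $L$ nor $T$. For large fixed $L$, no policy improves on order $\log^2T$. By contrast, if the shocks only shift the curve, volatile prices permit $O(\log T)$ regret for every bounded shock distribution.

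## 1. Introduction

A demand response aggregator sells energy that it has not yet obtained. It signs a forward contract in the day-ahead (DA) market, offers its customers a price for reducing consumption, and settles any imbalance in the real-time (RT) market. Khezeli and Bitar [1] studied how to make these decisions while learning the customers' response. They model the response as an affine function of price plus an additive shock with a bi-Lipschitz distribution function, and obtain $O(\sqrt T\log T)$ regret.

Additivity separates the two decisions. The optimal price depends on two regression coefficients, and the shock distribution affects only the contract. Additivity also says that the aggregator is equally uncertain at every price. That fails as soon as a random subset of customers responds to the offer, because the slope of the aggregate curve is then random.

With a random slope, the price changes the risk to which the contract is exposed. The aggregator needs to know the average price sensitivity *on the days when it falls short of its contract*. Yet it never observes the sensitivity on any day, because it sees only one point on each day's curve. Recovering the joint law of slope and intercept is a problem of limited-angle tomography, for which minimax rates over ordinary smoothness classes are only logarithmic [15]. How much of this difficulty appears in the regret?

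*Contribution:* Let $L$ bound the density of demand, as in the upper half of the bi-Lipschitz assumption of [1]. We allow $L=\infty$, and we drop the lower half. For $L$ above a fixed constant, we prove the following bounds on the minimax regret. A tilde hides powers of $\log T$.

| | Arbitrary DA prices | Volatile DA prices |
|---|---|---|
| Shocks shift the curve | $\widetilde\Theta(\sqrt T)$ | $O(\log T)$, uniformly in $L$ |
| Shocks shift and tilt it | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\min\{L,T^{1/3}\})$ |

Against the worst DA prices, a random slope thus costs at most logarithmic factors. Under volatile prices its cost ranges from logarithmic to polynomial.

The upper bounds use the fact that every realized curve is a line: a feature of the demand distribution of width $1/k$ can vary only on the scale $1/k$ in price. The lower bound for volatile prices hides such features beneath a narrow peak in the demand density.

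*Related Work:* The idea that exogenous variation can replace price experiments appears, for parametric pricing models, in [2, 3]. See [4] for pricing without such variation. It is classical that additive and multiplicative shocks lead a newsvendor to different prices [5].

When costs are constant, regret $\widetilde O(\sqrt T)$ is known for joint pricing and ordering under concavity assumptions [6, 7], and for concave bandits in general [8]. A changing DA price moves the optimum every day. For that setting, the best general-purpose guarantees we know are of order $T^{2/3}$. They come from contextual concave bandits [9, 10], or from cross-learning [11] on a grid of prices. Han et al. [12] study a different nonparametric model, with contexts and censored demand.

The statistical literature on random coefficients [13, 14, 15] is mainly concerned with recovering the law. Our estimator follows the minimum distance principle of Beran and Millar [13], with a distance that is sensitive to small counts. We also use optimism and the elliptical potential argument [16], the van Trees method [17], and a margin argument in the style of [19]. The $\sqrt T$ lower bound is the familiar newsvendor bound [18], included for completeness.

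*Organization:* Section 2 sets up the model. Section 3 describes the estimator and its stability. Section 4 gives the policies and the regret bounds, and Section 5 treats the fixed-slope case. The proofs are in the appendices.

## 2. Model

### 2.1. Market Model

We retain the market of [1]. On day $t$ the aggregator observes the DA price $\pi_t$, sells a contract $Q_t$, and posts a price $p_t$. Surpluses and shortfalls are settled at RT prices with known means $\mu^+<\mu^-$, independent of everything else. We assume $\mu^+<\pi_t<\mu^-$ and set

$$\alpha_t:=\frac{\pi_t-\mu^+}{\mu^--\mu^+}\in(0,1).$$

The sequence of DA prices is independent of the demand curves. We call it *volatile* if it satisfies the following condition, which is imposed only where stated.

**Assumption 1.** There is $\nu\ge1$ such that, given $\alpha_1,\dots,\alpha_{t-1}$, the variable $\alpha_t$ has a density between $1/\nu$ and $\nu$ on $(0,1)$.

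### 2.2. Demand Model

The demand reduction on day $t$ is

$$D_t=A_tp_t+B_t. \tag{1}$$

The pairs $(A_t,B_t)$ are unobserved and IID, with unknown law $P$ and mean $(a,b)$. They lie in a known compact convex polygon $\Theta$ with nonempty interior, on which $0<\underline a\le A\le\overline a$. The model of [1] has $A_t\equiv a$.

Let $F_p$ be the distribution function of $Ap+B$. For $L\ge1$, let $\mathcal P_L$ consist of the laws on $\Theta$ for which every $F_p$ is $L$-Lipschitz. The class $\mathcal P_\infty$ contains all laws on $\Theta$.

### 2.3. Profit and the Oracle

Writing $D=Ap+B$, the expected profit is

$$\pi_tQ+\mathbb E\big[\mu^+(D-Q)^+-\mu^-(Q-D)^+-pD\big].$$

From now on, we measure prices from $\mu^+$, and both prices and profits in units of $\mu^--\mu^+$. This preserves the form of (1) and the assumptions on $\Theta$. The profit of a decision $z=(Q,p)$ becomes

$$r_P(\alpha,z)=\alpha Q-G_P(z),\qquad G_P(z):=\mathbb E(Q-Ap-B)^++ap^2+bp. \tag{2}$$

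It is concave in $z$. As in [1], the oracle maximizes it over $\mathbb R^2$. The *loss* of a decision is

$$\ell_P(\alpha,z):=\max_{z'}r_P(\alpha,z')-r_P(\alpha,z).$$

Define the price interval

$$X_P:=\Big[-\frac b{2a},\ \frac12-\frac b{2a}\Big].$$

Fix integers $R,R'$ such that $X_P\subset(-R,R)$ for every $P$, and $|Ap+B|<R'$ whenever $(A,B)\in\Theta$ and $|p|\le R$. Let $\mathcal Z:=[-R',R']\times[-R,R]$. We write $|z|$ for the $\ell^1$ norm. Positive constants $c,C$ may change from line to line and depend only on $\Theta$ and $\nu$.

**Lemma 1 (Oracle Policy).** *An optimal decision is $z_P(\alpha)=(Q_P(\alpha),p_P(\alpha))$, where*

$$p_P(\alpha)=\arg\max_p\Big\{\int_0^\alpha F_p^{-1}(u)\,du-ap^2-bp\Big\},\qquad Q_P(\alpha)=F_{p_P(\alpha)}^{-1}(\alpha).$$

*It has the following properties.*

*(i) The price $p_P(\alpha)$ lies in $X_P$, at distance at least $c\min\{\alpha,1-\alpha\}$ from its endpoints.*

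*(ii) For every interval $I\subset X_P$, the set $\{\alpha:p_P(\alpha)\in I\}$ has measure at least $c|I|$.*

*(iii) We have $\ell_P(\alpha,z)\ge a(p-p_P(\alpha))^2$. Moreover, for every measurable $z:(0,1)\to\mathcal Z$,*

$$\Big(\int_0^1|z(\alpha)-z_P(\alpha)|\,d\alpha\Big)^2\le C\int_0^1\ell_P(\alpha,z(\alpha))\,d\alpha.$$

**Remark 1 (The Mean Curve Is Not Enough).** For a fixed slope, Lemma 1 gives the price $(\alpha-b/a)/2$ of [1]. Suppose instead that $B=0$, $A$ is uniform on $[1,3]$, and $\alpha=1/2$. With the best contract, a price $p\ge0$ earns $3p/4-2p^2$. The optimal price is $3/16$. The fixed-slope formula gives $1/4$ and forfeits one ninth of the profit every day.

### 2.4. Policies and Regret

A policy $\gamma$ chooses $z_t\in\mathbb R^2$ from $\alpha_1,\dots,\alpha_t$ and $D_1,\dots,D_{t-1}$, possibly with randomization. Its regret is

$$\Delta^\gamma_P(T):=\mathbb E\sum_{t=1}^T\ell_P(\alpha_t,z_t).$$

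Suppose the aggregator acts as if the law were $P'$, and let $g:=G_{P'}-G_P$. Optimality of $z_{P'}(\alpha)$ under $P'$ gives

$$\ell_P(\alpha,z_{P'}(\alpha))\le g(z_P(\alpha))-g(z_{P'}(\alpha)). \tag{3}$$

It therefore suffices to control the increments of $g$. The laws themselves need not be close.

## 3. Demand Model Learning

### 3.1. Matching Counts in Rectangles

Suppose $n\ge3$ days have been observed, with all prices in $(-R,R)$. A *grid interval* has the form $[i/n,j/n)$ for integers $i<j$. For grid intervals $I\subset[-R,R]$ and $J\subset[-R',R']$, define the observed and predicted counts

$$N(I,J):=\#\{s\le n:p_s\in I,\ D_s\in J\},\qquad N_{P'}(I,J):=\sum_{s\le n:\,p_s\in I}P'\{Ap_s+B\in J\}.$$

Also let $N(I):=\#\{s\le n:p_s\in I\}$. We measure the fit of a law $P'$ on $\Theta$ by

$$\operatorname{dist}_n(P'):=\max_{I,J}\Big|\sqrt{N(I,J)}-\sqrt{N_{P'}(I,J)}\Big|.$$

Let $\widehat P_n$ be a minimizer, and define the confidence set

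$$\mathcal C_n:=\{P':\operatorname{dist}_n(P')\le3\sqrt{\log n}\}.$$

For $n<3$, let $\widehat P_n$ be any fixed law. All selections are made measurably.

The fit depends only on the masses of the $O(n^4)$ cells cut out of $\Theta$ by the lines $Ap_s+B=j/n$. Hence a minimizer exists, and attaining a given level of fit is a linear feasibility problem of polynomial size.

Let $\mathcal F_s$ be the history through day $s$. It does not include $\alpha_{s+1}$.

**Lemma 2 (Concentration).** *There is an event $E_n$, of probability at least $1-Cn^{-4}$, on which $P,\widehat P_n\in\mathcal C_n$ and every grid interval $I\subset[-R,R]$ satisfies*

$$N(I)\ge\tfrac12\sum_{s\le n}\mathbb P\{p_s\in I\mid\mathcal F_{s-1}\}-9\log n. \tag{4}$$

### 3.2. Stability of the Profit

Fix $c_0>0$. Call a closed interval $X\subset[-R,R]$ *covered* if $|X|\ge1/4$ and $N(I)\ge c_0n|I|-9\log n$ for every grid interval $I\subset X$. Put

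$$\Lambda_n:=\min\{L,n^{1/3}\}.$$

The next lemma is deterministic. Its constants may also depend on $c_0$.

**Lemma 3 (Stability).** *Let $P\in\mathcal P_L$, and let $P'$ be any law on $\Theta$, with mean $(a',b')$. Suppose $P,P'\in\mathcal C_n$ and $X$ is covered. Then $g=G_{P'}-G_P$ satisfies, for all $z,z'\in[-R',R']\times X$,*

$$|a'-a|+|b'-b|+|g(z)|\le C\sqrt{\frac{\log^3n}{n}}, \tag{5}$$

$$|g(z)-g(z')|\le C\sqrt{\frac{\Lambda_n\log^9n}{n}}\;|z-z'|+C\,\frac{\Lambda_n\log^4n}{n}. \tag{6}$$

For fixed $L$, these are parametric rates up to logarithms, although the density of demand need not be smooth.

## 4. Learning to Buy and Sell with a Random Slope

### 4.1. Myopic Policy

On day $n+1$, the *myopic policy* plays $z_{\widehat P_n}(\alpha_{n+1})$. It uses none of $L$, $\nu$ and $T$. By Lemma 1(ii), a volatile DA price spreads the posted price over an interval of fixed length, whatever law has been fitted. This supplies the coverage that Lemma 3 requires.

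**Theorem 1 (Volatile DA Prices).** *Under Assumption 1, for every $L\in[1,\infty]$, $P\in\mathcal P_L$ and $T\ge3$, the myopic policy satisfies*

$$\Delta_P^\gamma(T)\le C\min\{L,T^{1/3}\}\log^{10}T.$$

### 4.2. Optimistic Policy

Without volatility, coverage can fail. On day $n+1$, the *optimistic policy* selects a law $P_n\in\mathcal C_n$ whose optimal profit at $\alpha_{n+1}$ is within $1/n$ of the supremum over $\mathcal C_n$. It then plays $z_{P_n}(\alpha_{n+1})$. If $n<3$ or $\mathcal C_n$ is empty, it uses a fixed law.

**Theorem 2 (Arbitrary DA Prices).** *For every sequence of DA prices, every law $P$ on $\Theta$ and every $T\ge3$, the optimistic policy satisfies*

$$\Delta_P^\gamma(T)\le C\sqrt T\log^{5/2}T.$$

### 4.3. Lower Bounds on Regret

Both theorems are optimal up to logarithmic factors.

**Theorem 3 (Lower Bounds).** *There is $L_0$, depending only on $\Theta$, such that the following hold for every $L\in[L_0,\infty]$, every $T\ge L_0^3$ and every policy $\gamma$.*

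*(i) If the $\alpha_t$ are independent and uniform on $(0,1)$, then*

$$\sup_{P\in\mathcal P_L}\Delta_P^\gamma(T)\ge c\,\Lambda_T\log^2\frac{eT}{\Lambda_T^3}.$$

*(ii) If $\alpha_t\equiv1/2$, then $\Delta_P^\gamma(T)\ge c\sqrt T$ for some $P\in\mathcal P_L$ with a fixed slope.*

Part (i) gives $\Omega(T^{1/3})$ for unrestricted laws and $\Omega(\log^2T)$ for fixed $L$. In its proof, half of the days follow almost the same demand curve and create a density peak of height about $L$. The optimal contract lies inside this peak. The optimal price depends on how the other days' curves cross the peak, and the peak makes those crossings about $L$ times harder to measure. One logarithm comes from summing over days. The other counts the scales at which crossings can be hidden.

## 5. Case Study: A Fixed Slope

One might suspect that the growth in $L$ comes from the difficulty of estimating a quantile of an irregular distribution. The next result shows that it does not.

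**Proposition 1.** *Under Assumption 1, there is a policy with $\Delta_P^\gamma(T)\le C\log T$ for all $T\ge3$ and all laws $P$ on $\Theta$ under which $A$ is constant.*

The slope is unknown here, and the shock distribution may have atoms and gaps. Comparing with Theorem 3(i), a random slope strictly raises the order of the minimax regret under uniform DA prices, for every $L\ge L_0$.

## 6. Conclusion

A random price sensitivity couples the aggregator's two decisions through a law that is very hard to recover. The decisions can nevertheless be learned with regret $\widetilde\Theta(\sqrt T)$ for arbitrary DA prices and $\widetilde\Theta(\min\{L,T^{1/3}\})$ for volatile ones.

We have not determined the exact power of the logarithm, which for large fixed $L$ lies between 2 and 10. The rate for DA prices that range over only part of $(\mu^+,\mu^-)$ also remains open.

## Appendix A. Proof of Lemma 1

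For fixed $p$, an optimal contract is $F_p^{-1}(\alpha)$. The standard representations of conditional value-at-risk (cf. [20]) give

$$S_\alpha(p):=\max_Q\{\alpha Q-\mathbb E(Q-Ap-B)^+\}=\int_0^\alpha F_p^{-1}(u)\,du=\min_w\mathbb E[w(Ap+B)].$$

The minimum is over functions $w=w(A,B)\in[0,1]$ with $\mathbb Ew=\alpha$. Thus $S_\alpha$ is concave, and $S_\alpha(p)-ap^2-bp$ is $2a$-strongly concave. This proves the formula for $z_P$ and the first claim of (iii).

The number $2ap_P(\alpha)+b$ is a supergradient of $S_\alpha$, so it lies between the infimum and supremum of $\mathbb E[wA]$. Hence

$$\underline a\alpha\le2ap_P(\alpha)+b\le\overline a\alpha,\qquad \underline a(1-\alpha)\le a-(2ap_P(\alpha)+b)\le\overline a(1-\alpha).$$

This proves (i). It also shows that $p_P(\alpha)$ tends to the two endpoints of $X_P$ as $\alpha\to0$ and $\alpha\to1$.

Each map $p\mapsto F_p^{-1}(u)$ is $\overline a$-Lipschitz, so $S_{\alpha'}-S_\alpha$ is $\overline a|\alpha'-\alpha|$-Lipschitz. Adding the strong concavity inequalities at the two optima gives

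$$2a|p_P(\alpha')-p_P(\alpha)|\le\overline a|\alpha'-\alpha|.$$

Thus $p_P$ is a $C$-Lipschitz map onto the interior of $X_P$, which proves (ii).

For the second claim of (iii), the price coordinate follows from the first claim and Cauchy–Schwarz. For the contract, let $H(Q):=\min_pG_P(Q,p)$. This function is convex, and $\alpha\in\partial H(Q_P(\alpha))$. Therefore $\ell_P(\alpha,z(\alpha))$ is at least the integral of $|H'(y)-\alpha|$ over the $y$ between $Q_P(\alpha)$ and $Q(\alpha)$.

Let $U_y$ be the set of $\alpha$ for which $y$ lies between these two contracts. For every real $u$, we have $\int_{U_y}|u-\alpha|\,d\alpha\ge|U_y|^2/4$. By Fubini's theorem and Cauchy–Schwarz,

$$\int_0^1\ell_P(\alpha,z(\alpha))\,d\alpha\ge\frac14\int_{-R'}^{R'}|U_y|^2dy\ge\frac1{8R'}\Big(\int_0^1|Q(\alpha)-Q_P(\alpha)|\,d\alpha\Big)^2.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Let $N$ be a sum of $n$ adapted indicators, and let $\overline N$ be the sum of their conditional means. The usual exponential supermartingale gives $\mathbb E\exp(\lambda N-(e^\lambda-1)\overline N)\le1$ for every real $\lambda$.

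Consider the event $\{N=j,\ \overline N\le m\}$ if $m<j$, or $\{N=j,\ \overline N\ge m\}$ if $m>j$. Taking $e^\lambda=j/m$, with a limit if $jm=0$, bounds its probability by

$$\exp\big(-j\log(j/m)+j-m\big)\le\exp\big(-(\sqrt j-\sqrt m)^2\big).$$

Summing over $j$ gives

$$\mathbb P\Big\{\big|\sqrt N-\sqrt{\overline N}\big|>3\sqrt{\log n}\Big\}\le2(n+1)n^{-9}.$$

Apply this to each of the $O(n^4)$ counts $N(I,J)$, conditioning at step $s$ on $\mathcal F_{s-1}$, $\alpha_s$ and $p_s$. Then $\overline N=N_P(I,J)$. Apply it also to each $N(I)$, conditioning on $\mathcal F_{s-1}$ alone. A union bound gives $P\in\mathcal C_n$ and (4). Since $\widehat P_n$ fits at least as well as $P$, it also lies in $\mathcal C_n$. $\blacksquare$

## Appendix C. Proof of Lemma 3

*Step 1: Decomposition by scale.* Let $h(u):=\mathbb E(u+\mathcal N)^+$, where $\mathcal N$ is standard normal, and let $\psi(u):=h(u)-2h(u/2)$. The function $\psi$ is even, bounded, and vanishes at infinity. For $u>0$, its derivative is $\psi'(u)=\mathbb P\{u/2<\mathcal N\le u\}$.

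Put $\psi_1:=h$ and $\psi_k(u):=\psi(ku)$ for $k=2,4,8,\dots$. Summing over all dyadic $k\ge1$, the series $\sum_k\psi_k(u)/k$ telescopes to $u^+$. Hence

$$g(Q,p)=pf_0(p)+\sum_k\frac{f_k(Q,p)}k, \tag{7}$$

where

$$f_0(p):=(a'-a)p+b'-b,\qquad f_k(Q,p):=\int\psi_k(Q-Ap-B)\,d(P'-P).$$

The function $h''$ is the normal density. By Fourier inversion, its $j$th derivative is bounded by $\mathbb E|\mathcal N|^j\le\sqrt{j!}$. Let $\kappa:=\max\{1,\overline a\}$. On $\mathcal Z$, the derivatives of $f_k$ in either variable therefore satisfy

$$|\partial^jf_k|\le C(\kappa k)^j\sqrt{j!},\qquad j\ge0. \tag{8}$$

The function $f_0$ satisfies (8) with $k=1$.

We use the following consequence of matching counts. It is proved in Appendix H.

**Lemma 4.** *Let $P\in\mathcal P_L$ and $P,P'\in\mathcal C_n$. For dyadic $k\le n$, $|Q|\le R'$ and every grid interval $I\subset[-R,R]$,*

$$\Big|\sum_{s\le n:\,p_s\in I}f_k(Q,p_s)\Big|\le C\Big(\sqrt{\min\{1,L/k\}N(I)\log n}+\log n+\frac{kN(I)}n\Big).$$

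*The bound for $k=1$ also holds for $f_0$.*

*Step 2: From sums to uniform bounds.* Write $\iota:=\log n$. Let $M_k$ be the maximum of $|f_k|$ on $[-R',R']\times X$.

Consider a horizontal or vertical segment of length $1/(4k)$ in this rectangle. By (8), a Taylor polynomial of degree $d=\lceil C\iota\rceil$ approximates $f_k$ on the segment within $1/n$, and its derivative within $k/n$. Markov's inequality states that a polynomial $q$ of degree $d$ on an interval $I$ satisfies $\|q'\|_\infty\le2d^2\|q\|_\infty/|I|$. Thus, on the whole rectangle,

$$|\nabla f_k|\le Ck\iota^2(M_k+1/n). \tag{9}$$

We claim that

$$M_k\le C\Big(\sqrt{\frac{\iota^3\min\{k,L\}}n}+\frac{\iota^3k}n\Big). \tag{10}$$

Let $c_1>0$ be a small constant. The claim is immediate if $M_k\le1/n$. Since $M_k\le C$, it is also immediate if $k\ge c_1n/\iota^3$.

Otherwise, fix $Q$ at a point where the maximum is attained. By (9), the function $f_k(Q,\cdot)$ has constant sign and modulus at least $M_k/2$ on a subinterval of $X$ of length $c/(k\iota^2)$. For $c_1$ small enough, this subinterval contains a grid interval $I$ of at least half its length, and coverage gives $N(I)\ge cn/(k\iota^2)$. Dividing the bound in Lemma 4 by $N(I)$ proves (10).

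The same argument gives $\max_X|f_0|\le C\sqrt{\iota^3/n}$. Since $f_0$ is affine and $|X|\ge1/4$, its coefficients obey this bound too. Now sum (7), using (10) for $k\le n$ and $M_k\le C$ for $k>n$. This proves (5).

*Step 3: Increments.* Put $K:=\sqrt{n/(\Lambda_n\iota)}$. Then $\min\{K,L\}\le\Lambda_n$, because either $\Lambda_n=L$ or $K\le n^{1/3}=\Lambda_n$. By (9) and (10), the terms of (7) with $k\le K$ have total Lipschitz constant at most

$$C\iota^2\Big(\iota\sqrt{\frac{\iota^3\Lambda_n}n}+\frac{\iota^3K}n\Big)\le C\sqrt{\frac{\iota^9\Lambda_n}n}.$$

The term $pf_0(p)$ obeys the same Lipschitz bound. For $k>K$ we have $\min\{k,L\}\le\Lambda_nk/K$, so

$$\sum_{k>K}\frac{M_k}k\le\frac CK\sqrt{\frac{\iota^3\Lambda_n}n}+\frac{C\iota^4}n\le\frac{C\Lambda_n\iota^4}n.$$

Together these estimates prove (6). $\blacksquare$

## Appendix D. Proof of Theorem 1

By Assumption 1 and Lemma 1(ii),

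$$\mathbb P\{p_s\in I\mid\mathcal F_{s-1}\}\ge c|I|\quad\text{for every interval }I\subset X_{\widehat P_{s-1}}. \tag{11}$$

We first locate $X_P$. Divide $[-R,R]$ into $8R$ intervals of length $1/4$. Every $X_{\widehat P_{s-1}}$ contains one of them, so one of them is contained in $X_{\widehat P_{s-1}}$ for at least $n/(8R)$ days $s\le n$. On $E_n$, that interval is covered, by (4) and (11). By (5), the endpoints of $X_{\widehat P_n}$ are then within $C\sqrt{\log^3n/n}$ of those of $X_P$.

Now work on $\bigcap_{n/2\le j\le n}E_j$, which has probability at least $1-Cn^{-3}$. Losses on $\mathcal Z$ are bounded, so we may assume that $n$ exceeds a constant.

Choose $\epsilon=C\sqrt{\log^3n/n}$ to bound the endpoint errors for all $j\in[n/2,n]$. Let $X$ be $X_P$ with length $\epsilon$ removed at each end. Then $X\subset X_{\widehat P_j}$ for all these $j$. By (4) and (11), $X$ is covered at time $n$, so Lemma 3 applies with $P'=\widehat P_n$.

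By Lemma 1(i), both $p_P(\alpha)$ and $p_{\widehat P_n}(\alpha)$ lie in $X$, except for a set of $\alpha$ of measure at most $C\epsilon$. On that exceptional set, both prices are within $2\epsilon$ of $X$. Since $g$ is $C$-Lipschitz on $\mathcal Z$, (3) and (5) bound the loss there by $C\epsilon$. For all other $\alpha$, use (3) and (6).

Let $\overline\ell:=\int_0^1\ell_P(\alpha,z_{\widehat P_n}(\alpha))\,d\alpha$. Integrating these bounds and applying Lemma 1(iii) gives

$$\overline\ell\le C\sqrt{\frac{\Lambda_n\log^9n}n}\,\sqrt{\overline\ell}+C\frac{\Lambda_n\log^4n}n+C\epsilon^2.$$

Hence $\overline\ell\le C\Lambda_n\log^9n/n$. The conditional expected loss on day $n+1$ is at most $\nu\overline\ell$. Adding $Cn^{-3}$ for the excluded event and summing over $n<T$ proves the theorem. $\blacksquare$

## Appendix E. Proof of Theorem 2

Call $n\ge3$ *good* if $P\in\mathcal C_n$. By Lemma 2, the other days contribute $O(1)$ to the regret.

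For good $n$, let $g_n$ and $f_{k,n}$ be the functions in (7) with $P'=P_n$. By optimism, the loss on day $n+1$ is at most

$$|g_n(z_{n+1})|+\frac1n\le R|f_{0,n}(p_{n+1})|+\sum_{k\le\sqrt n}\frac{|f_{k,n}(z_{n+1})|}k+\frac C{\sqrt n}. \tag{12}$$

We will show that, for each dyadic $k$,

$$\sum_{n\text{ good},\ k^2\le n<T}f_{k,n}(z_{n+1})^2\le Ck\log^5T. \tag{13}$$

The proof also applies to $f_{0,n}$, with $k=1$. Given (13), Cauchy–Schwarz bounds the sum of (12) by $C\sqrt T\log^{5/2}T\sum_kk^{-1/2}$. The dyadic series converges, so this proves the theorem.

Partition $[-R,R)$ into the $2Rk$ windows $[i/k,(i+1)/k)$, and let $d=\lceil C\log T\rceil$. On the $i$th window, put

$$u(p):=\big(1,\ kp-i,\ \dots,\ (kp-i)^d\big)^\top.$$

Fix a good $n\ge k^2$, and let $W$ be the window containing $p_{n+1}$. By (8), the Taylor polynomial $q(p)=\theta^\top u(p)$ of $f_{k,n}(Q_{n+1},\cdot)$ has error at most $1/T$ on $W$. Its coefficients satisfy $\|\theta\|_2^2\le C\sum_j\kappa^{2j}/j!\le C$.

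For $y>0$, the set $\{p\in W:|q(p)|>y\}$ consists of at most $2d+1$ intervals, on each of which $q$ has constant sign. It is empty for $y$ above a constant. Enlarge one of these intervals to a grid interval $I$, adding at most $1/n$ at each end.

Suppose $y\ge C_1k/n$, for a large constant $C_1$. Since $f_{k,n}$ is $Ck$-Lipschitz, $f_{k,n}(Q_{n+1},\cdot)$ has constant sign and modulus at least $y/2$ on $I$. Lemma 4 with $L=\infty$ gives

$$\tfrac14yN(I)\le C\big(\sqrt{N(I)\log T}+\log T\big),$$

and hence $N(I)\le Cy^{-2}\log T$. Integrating over the level $y$, we obtain

$$\sum_{s\le n:\,p_s\in W}q(p_s)^2\le n\Big(\frac{C_1k}n\Big)^2+Cd\log^2T\le C\log^3T.$$

Let $V_n:=\mathrm{Id}+\sum_{s\le n:\,p_s\in W}u(p_s)u(p_s)^\top$. We have shown that $\theta^\top V_n\theta\le C\log^3T$. By Cauchy–Schwarz and the boundedness of $q$ on $W$,

$$q(p_{n+1})^2\le C\log^3T\cdot\min\{1,\ u(p_{n+1})^\top V_n^{-1}u(p_{n+1})\}.$$

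The minimum is at most $2\log(\det V_{n+1}/\det V_n)$, as in [16]. Over the visits to one window, these logarithms sum to at most $\log\det V_T\le(d+1)\log(1+T)$. Summing over the $2Rk$ windows proves (13). $\blacksquare$

## Appendix F. Proof of Theorem 3

Fix an interior point $(a_0,b_0)$ of $\Theta$, and let $p_0:=1/4-b_0/(2a_0)$. Change coordinates to

$$x:=p-p_0,\qquad q:=Q-a_0p-b_0,\qquad V:=A-a_0,\qquad W:=Vp_0+B-b_0.$$

In this appendix, $z=(q,x)$. Observing demand is equivalent to observing $Y=Vx+W$. Choose $\rho\in(0,1]$ so that the square $[-\rho,\rho]^2$ in the coordinates $(V,W)$ lies in $\Theta$. If $\mathbb EV=\mathbb EW=0$, then up to a function of $\alpha$ the profit is

$$\alpha q-\mathbb E(q-Vx-W)^+-a_0x^2+a_0(\alpha-\tfrac12)x. \tag{14}$$

We first prove (i). Since the classes $\mathcal P_L$ are nested, we may assume $L_0\le L\le T^{1/3}$. Throughout, $L_0$ is sufficiently large in terms of $\rho$ and $a_0$.

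*Step 1: The base law.* Let $P_0$ be an equal mixture of two components. The *background* is uniform on the square. The *peak* has $V=0$, and $W$ has density proportional to $(1+L^2w^2)^{-1}$ on $[-\rho,\rho]$. The peak's contribution to the density of $Y$ at $|y|\le\rho$ lies between $L/(7(1+L^2y^2))$ and $L/3$.

On $U:=\{|q|<\rho/2,\ |x|<1/2\}$, direct integration gives

$$\mathbb E(q-Vx-W)^+=\mathbb E(q-W)^++\rho x^2/24.$$

Thus (14) is $c$-strongly concave on $U$. For $\alpha\in\mathcal A:=[0.4,0.6]$, its maximizer is $z_0(\alpha)=(q_0(\alpha),x_0(\alpha))$, where $q_0(\alpha)$ is the $\alpha$-quantile of $W$ and

$$x_0(\alpha)=\sigma(\alpha-\tfrac12),\qquad \sigma:=\frac{a_0}{2a_0+\rho/12}<\frac12.$$

Symmetry and the lower bound on the peak give $|q_0|\le1/L$ and $0<q_0'\le14/L$ on $\mathcal A$. In particular, $z_0$ is $1$-Lipschitz there.

*Step 2: Perturbations.* Fix a smooth function $\chi$ supported in $[\rho/4,\rho/2]$, with $\int\chi=0$ and $\int v\chi(v)\,dv=1$. Fix a smooth function $\zeta$ supported in $[-3,3]$, with $\zeta(y)=y$ on $[-2,2]$.

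Let $m\ge1$ be an integer, and put $K:=2^{m-1}L$. An index $i=(k,\beta)$ consists of a scale $k\in\{L,2L,4L,\dots,K\}$ and a point $\beta\in\mathcal A\cap(\frac12+k^{-1}\mathbb Z)$. Its center is $z_i=(q_i,x_i):=z_0(\beta)$. Define the signed density

$$\xi_i(v,w):=k\,\chi(v)\,\zeta''\big(k(w+vx_i-q_i)\big).$$

It is supported in $[-\rho/2,\rho/2]^2$. Its mass and first moments vanish, because $\int\zeta''=\int y\zeta''(y)\,dy=0$. Integrating first in $w$ gives

$$\Psi_i(q,x):=\iint(q-vx-w)^+\xi_i\,dw\,dv=\frac1k\int\chi(v)\,\zeta\big(k(q-q_i)-kv(x-x_i)\big)\,dv.$$

In particular,

$$\Psi_i(z)=-(x-x_i)\quad\text{if }|z-z_i|\le2/k. \tag{15}$$

At price $x$, the perturbation $\xi_i$ changes the density of $Y$ at $y$ by $\partial_q^2\Psi_i(y,x)$. On all of $\mathbb R^2$,

$$|\nabla\Psi_i(z)|\le\frac C{(1+k|z-z_i|)^2},\qquad |\partial_q^2\Psi_i(z)|\le\frac{Ck}{(1+k|z-z_i|)^3}. \tag{16}$$

To see this, note that the integrands vanish unless $k|q-q_i|\le3+k|x-x_i|$. This settles the case $k|x-x_i|\le1$. Otherwise, integrate by parts in $v$, once for the gradient and twice for $\partial_q^2\Psi_i$. Each integration gives a factor $(k|x-x_i|)^{-1}$, and the length of the support in $v$ gives one more.

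For $v\ge\rho/4$, the map $\beta\mapsto vx_0(\beta)-q_0(\beta)$ has derivative at least $c$. Hence at most $C$ of the $\xi_i$ of any one scale are nonzero at a given point, and $\sum_i|\xi_i|\le CK$.

Put $\delta:=\epsilon/(mK)$ for a small constant $\epsilon>0$, and define

$$P_\omega:=P_0+\sum_i\omega_i\,\xi_i\,dv\,dw,\qquad |\omega_i|\le\delta.$$

The perturbation is at most half the background density. Thus $P_\omega$ is a probability law with $\mathbb EV=\mathbb EW=0$ and $\frac12P_0\le P_\omega\le\frac32P_0$. The density $\phi_\omega(y\mid x)$ of $Y$ is at most $\frac32(\frac L3+\frac1{4\rho})\le L$, so $P_\omega\in\mathcal P_L$.

*Step 3: The optimal price moves.* The profit under $P_\omega$ is the base profit minus $\sum_i\omega_i\Psi_i$. At scale $k$, the centers $x_i$ are $\sigma/k$ apart. By (16), the perturbation therefore has Lipschitz constant at most $C\delta m=C\epsilon/K$.

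On the sphere $|z-z_0(\alpha)|=1/K$, which lies in $U$, the base profit is at least $c/K^2$ below its maximum. For small $\epsilon$, the perturbed profit is therefore lower everywhere on this sphere than at its center. By concavity, its maximizer $z_\omega(\alpha)=(q_\omega(\alpha),x_\omega(\alpha))$ satisfies $|z_\omega(\alpha)-z_0(\alpha)|<1/K$.

Fix $\alpha\in\mathcal A$. At each scale $k$, select an index whose $\beta$ is nearest to $\alpha$, so that $|\beta-\alpha|\le1/k$. Let $\mathcal D_\alpha$ be the sum of the derivatives $\partial/\partial\omega_i$ over these $m$ indices. Each selected center is within distance less than $2/k$ of $z_\omega(\alpha)$, so (15) applies near the optimum.

Let $H$ be minus the Hessian of the perturbed profit at $z_\omega(\alpha)$. It is the sum of $\operatorname{diag}(0,2a_0)$ and a positive semidefinite matrix whose first diagonal entry is positive. Hence it is positive definite. Also $H_{22}\le C$, because the peak has $V=0$ and the rest of $P_\omega$ has bounded planar density. Differentiating the first-order conditions gives

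$$\mathcal D_\alpha x_\omega(\alpha)=m(H^{-1})_{22}\ge m/H_{22}\ge cm. \tag{17}$$

*Step 4: The data barely change.* Let $u:=|(y,x)-z_0(\alpha)|$. Each selected center is within $1/k$ of $z_0(\alpha)$, so (16) gives

$$|\mathcal D_\alpha\phi_\omega(y\mid x)|\le C\sum_k\frac k{(1+ku)^3}\le\frac{C\min\{K,1/u\}}{(1+Lu)^2}.$$

The left side does not depend on $\omega$. Wherever it is nonzero, we claim that

$$\phi_0(y\mid x)\ge\frac{cL}{(1+Lu)^2}.$$

If $|y|\le\rho$, this follows from the peak and $|y|\le u+1/L$. If $|y|>\rho$, then $u\ge c(1+|x|)$, and the line $vx+w=y$ meets $[-\rho/2,\rho/2]^2$. The background then gives $\phi_0\ge c/(1+|x|)\ge c/u$. This suffices, since $Lu\ge1$.

The Fisher information of one observation in the direction $\mathcal D_\alpha$ is at most

$$\mathcal I(\alpha,x):=2\int\frac{(\mathcal D_\alpha\phi_\omega)^2}{\phi_0}\,dy.$$

The map $(y,\alpha)\mapsto(y,x)-z_0(\alpha)$ is injective, with Jacobian of modulus $\sigma$. Consequently, for every $x\in\mathbb R$,

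$$\int_{\mathcal A}\mathcal I(\alpha,x)\,d\alpha\le\frac CL\int_0^\infty\frac{\min\{K,1/u\}^2}{(1+Lu)^2}\,u\,du\le\frac{Cm}L. \tag{18}$$

*Step 5: The van Trees argument.* Give the $\omega_i$ independent priors with density proportional to $(\delta^2-\omega_i^2)^2$ on $[-\delta,\delta]$. Each has Fisher information $10/\delta^2$. Let $x_t(\alpha)$ be the price that the policy posts on day $t$ when $\alpha_t=\alpha$.

Let $\Sigma$ be $\mathcal D_\alpha$ applied to the logarithm of the prior density times $\prod_{s<t}\phi_\omega(Y_s\mid x_s)$. The prior vanishes on the boundary of its support. Integration by parts and (17) therefore give

$$\mathbb E\big[(x_t(\alpha)-x_\omega(\alpha))\Sigma\big]=\mathbb E\,\mathcal D_\alpha x_\omega(\alpha)\ge cm.$$

Given $\omega$, the scores of the observations are martingale differences. Hence

$$\mathbb E\Sigma^2\le\frac{10m}{\delta^2}+\sum_{s<t}\mathbb E\,\mathcal I(\alpha,x_s).$$

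By Cauchy–Schwarz, $\mathbb E(x_t(\alpha)-x_\omega(\alpha))^2\ge cm^2/\mathbb E\Sigma^2$.

The past is independent of $\alpha_t$. We can therefore integrate over $\alpha\in\mathcal A$, using Jensen's inequality and (18). By Lemma 1(iii), the expected loss on day $t$, averaged over the prior, is at least

$$\frac{cm^2}{m^3K^2+tm/L}=\frac{cLm}{t+Lm^2K^2}.$$

Let $\tau:=T/L^3\ge1$, and choose $m:=1+\lfloor\frac18\log_2\tau\rfloor$. Since $m\le2^{m-1}$, we have $Lm^2K^2\le L^316^{m-1}\le T/\sqrt\tau$. Summing over $t\le T$ gives average regret at least

$$cLm\log(1+\sqrt\tau/2)\ge cL\log^2(e\tau).$$

This proves (i).

*Part (ii).* Take $V=0$. Let $W$ be uniform on $[-\rho,-\rho/2]$ with probability $\frac12\pm\epsilon'$, and uniform on $[\rho/2,\rho]$ otherwise, where $\epsilon'=1/(8\sqrt T)$. Both laws belong to $\mathcal P_L$.

At any price, the profit has derivative $\mp\epsilon'$ in $q$ on $(-\rho/2,\rho/2)$. Thus $q\ge0$ loses at least $\epsilon'\rho/2$ under the first law, and $q\le0$ does so under the second.

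The Kullback–Leibler divergence between the two histories is at most $11T\epsilon'^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two regrets therefore sum to at least $T\epsilon'\rho/4$. $\blacksquare$

## Appendix G. Proof of Proposition 1

Enlarge $\Theta$ to a rectangle $[\underline a,\overline a]\times[\underline b,\overline b]$, and let $F$ be the distribution function of $B$. Use epochs of lengths $n=1,2,4,\dots$. In each epoch, play the oracle policy of a fixed-slope law fitted on the previous epoch, starting from any such law. Within an epoch, $p_s=p^\circ+\alpha_s/2$ for some $p^\circ$.

To fit the law, split off the *low* days, with $\alpha_s\le1/3$, and the *high* days, with $\alpha_s\ge2/3$. For a candidate slope $u$, let $F_u^-$ and $F_u^+$ be the empirical distribution functions of $D_s-up_s$ in these two groups. Choose $\widehat a\in[\underline a,\overline a]$ to minimize $\|F_u^+-F_u^-\|_\infty$, which takes finitely many values. Let $\widehat F$ be $F_{\widehat a}^-$ with the residuals clipped to $[\underline b,\overline b]$. If either group is empty, retain the old law.

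Let $\eta:=\max_\pm\|F_a^\pm-F\|_\infty$, with $\eta:=1$ if a group is empty. By Azuma's inequality, both groups contain at least $n/(6\nu)$ days, except with probability $Ce^{-cn}$. The groups are independent of the shocks. The Dvoretzky–Kiefer–Wolfowitz inequality [21] bounds the probability of a uniform error above $y$, from $j$ samples, by $2e^{-2jy^2}$. Hence $\mathbb E\eta^2\le C/n$.

Suppose both groups are nonempty. Put $e:=a-\widehat a$ and $w(y):=\|F(\cdot+y)-F\|_\infty$. The function $w$ is even, subadditive, and nondecreasing on $[0,\infty)$. The residuals are $B_s+ep_s$. If $e\ge0$, then

$$F_{\widehat a}^-(y)\ge F\big(y-e(p^\circ+\tfrac16)\big)-\eta,\qquad F_{\widehat a}^+(y)\le F\big(y-e(p^\circ+\tfrac13)\big)+\eta.$$

The choice of $\widehat a$ gives $\|F_{\widehat a}^+-F_{\widehat a}^-\|_\infty\le2\eta$. Hence $w(e/6)\le4\eta$. The case $e<0$ is symmetric.

By subadditivity, $w(Re)\le C\eta$. Also $|e|=\int(F(y+|e|)-F(y))\,dy\le C\eta$, since the integrand has bounded support. Furthermore, $\|\widehat F-F\|_\infty\le\eta+w(Re)\le C\eta$. It follows that the fitted mean intercept has error at most $C\eta$, and that

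$$|\widehat F(Q-\widehat ap)-F(Q-ap)|\le C\eta\quad\text{on }\mathcal Z.$$

Almost everywhere,

$$\nabla G_P=\big(F(Q-ap),\ 2ap+b-aF(Q-ap)\big),$$

and likewise for the fitted law. Thus $g$ is $C\eta$-Lipschitz on $\mathcal Z$. This is also true, trivially, if a group is empty.

By (3), Lemma 1(iii) and Assumption 1, each day of the next epoch has expected loss at most $C\,\mathbb E\eta^2\le C/n$. Each epoch therefore contributes $O(1)$, and there are $O(\log T)$ epochs. $\blacksquare$

## Appendix H. Proof of Lemma 4

Since $P,P'\in\mathcal C_n$, the square roots of their predicted counts differ by at most $6\sqrt{\log n}$. Therefore

$$|N_{P'}(I,J)-N_P(I,J)|\le12\sqrt{N_P(I,J)\log n}+36\log n. \tag{19}$$

In the integral defining $f_k(Q,p_s)$, replace $D=Ap_s+B$ by $\widetilde D:=\lfloor nD\rfloor/n$. Since $\psi_k$ is $k$-Lipschitz, this changes the sum by at most $2kN(I)/n$.

For $k\ge2$, we have

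$$\psi_k(Q-\widetilde D)=-\int_0^\infty\mathbf 1\{k|Q-\widetilde D|\le y\}\,\psi'(y)\,dy.$$

The event in the integrand is $\{D\in J_y\}$, where $J_y$ is empty or a grid interval of length at most $2y/k+1/n\le(2y+1)/k$. Since $P\in\mathcal P_L$,

$$N_P(I,J_y)\le(2y+1)\min\{1,L/k\}\,N(I).$$

Integrating (19) against $\psi'(y)\,dy$, which has Gaussian tails, proves the claim for $k\ge2$.

For $f_1$ and $f_0$, the rounded integrand is a bounded monotone step function of $D\in[-R',R')$. It is a constant plus a combination of indicators of grid intervals, with total absolute weight at most $C$. The constant cancels under $P'-P$. Applying (19) with $N_P(I,J)\le N(I)$ completes the proof. $\blacksquare$
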